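**Research Article**

Claude

*Autonomous unpublished manuscript*

# The Number of Scenarios Needed for the Stochastic $P$-Property in Stochastic Linear Complementarity Problems

A random $n\times n$ matrix can be a stochastic $P$-matrix although none of its realizations is a $P$-matrix. In this paper, we ask how many scenarios must be kept for the property to survive. We first show that a sample keeps the property exactly when its expected residual minimization (ERM) model satisfies an error bound for all right-hand sides. We then prove that $n3^{n-1}$ scenarios always suffice and that $(1-o(1))\sqrt{n/\pi}\,3^{n-2}$ can be necessary, even if every scenario is a $P_0$-matrix. The worst case therefore has exponential growth rate exactly $3$, with a factor of order $\sqrt n$ left open. For $Z$-matrix scenarios and positive semidefinite scenarios, the worst cases are exactly $n$ and $\binom n2+1$. Finally, for independent standard Gaussian scenarios, we show that the required sample size is asymptotically concentrated on at most two integers near $\log_2(en\log_2n/\ln\ln n)$.

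## 1. Introduction

Let $\omega\in\Omega$ be a random vector with distribution $\mathscr P$, and let $M(\omega)\in\mathbf R^{n\times n}$ and $q(\omega)\in\mathbf R^n$. The stochastic linear complementarity problem asks for $x$ with

$$x\ge0,\quad M(\omega)x+q(\omega)\ge0,\quad x^T(M(\omega)x+q(\omega))=0\quad\text{almost surely}.\tag{1}$$

Such a vector seldom exists. The ERM model of Chen and Fukushima [1] instead minimizes $\mathbf E\|\min\{x,M(\omega)x+q(\omega)\}\|^2$. In computation, one keeps finitely many scenarios $(M_t,q_t)$ and solves

$$\min_{x\ge0}\ \theta_N(x):=\frac1N\sum_{t=1}^N\|\min\{x,M_tx+q_t\}\|^2.\tag{2}$$

Several matrix classes have been adapted to this model. Fang et al. [2] introduce stochastic $R_0$-matrices, which characterize nonempty bounded ERM solution sets. Li et al. [3] introduce stochastic $P$-matrices, and Luo and Lu [4] extend this notion to nonlinear functions.

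Proposition 7 of [4] asserts that a stochastic $P$-function always has a realization that is a $P$-function. One well-chosen scenario would then carry the whole property. This assertion is incorrect (Example 4), which raises the question studied here: *how many scenarios are needed?* We consider both an optimally chosen sample and a Monte Carlo sample.

We have not found this question in the literature. Work on uncertain matrix classes, such as [5], requires a property of every realization, whereas here different realizations may serve different directions. For convex scenario programs, the number of essential scenarios is linear in the dimension [6]. Our conditions are not convex, and they are closer to Helly-type theorems for unions of convex sets [7] and for discrete sets [8, 9]. The upper bound below is a direct use of Helly's theorem. The main work lies in showing that its exponential rate is attained and in locating the Gaussian threshold.

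Throughout, $\Omega$ is a closed subset of a Euclidean space, $M(\cdot)$ is continuous, and $\operatorname{supp}\Omega$ is the support of $\mathscr P$. We write $J(x)=\{i:x_i\ne0\}$ and $x_\pm=\max\{\pm x,0\}$. The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. A sign vector is an element of $\{-1,0,1\}^n$.

The paper is arranged as follows. Section 2 defines the scenario number and relates it to (2). Section 3 proves the worst-case bounds. Section 4 gives exact values for two matrix classes. Section 5 treats Monte Carlo sampling, and Section 6 concludes.

## 2. $P$-Families and the Sampled ERM Model

A matrix $M$ *reverses* $x$ if $x_i(Mx)_i\le0$ for all $i$. It is classical that $M$ is a $P$-matrix if and only if it reverses no nonzero vector [10].

*Definition 1* (see [3, 4]). $M(\cdot)$ is a stochastic $P$-matrix if, for each $x\ne0$, there is an index $i$, depending on $x$, with $\mathscr P\{\omega:x_i(M(\omega)x)_i>0\}>0$.

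*Definition 2.* A set $\mathcal M\subseteq\mathbf R^{n\times n}$ is a *$P$-family* if no nonzero vector is reversed by all its members. Its *scenario number* $\kappa(\mathcal M)$ is the least size of a $P$-family contained in it. Let $h(n)$ be the supremum of $\kappa(\mathcal M)$ over all $P$-families in $\mathbf R^{n\times n}$.

**Proposition 3.** *$M(\cdot)$ is a stochastic $P$-matrix if and only if $\{M(\omega):\omega\in\operatorname{supp}\Omega\}$ is a $P$-family.*

*Proof.* The set $\{\omega:x_i(M(\omega)x)_i>0\}$ is open in $\Omega$. Hence it has positive probability exactly when it meets $\operatorname{supp}\Omega$. □

In particular, every finite $P$-family, with equal probabilities, is a stochastic $P$-matrix on a compact sample space.

*Example 4.* The matrices $\operatorname{diag}(1,-1)$ and $\operatorname{diag}(-1,1)$ form a $P$-family, and neither is even a $P_0$-matrix. Thus the "only if" part of [4, Proposition 7] fails. Its proof treats vectors that depend on the scenario as if they were common to all scenarios.

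The next proposition shows what the scenario number means for (2). It adapts the deterministic uniqueness and error bound arguments in [10, 11].

**Proposition 5.** *The following statements are equivalent.*

*(a) $\{M_1,\dots,M_N\}$ is a $P$-family.*

*(b) There is $C>0$ such that, for all $q_1,\dots,q_N$ and all $x,y\in\mathbf R^n$,*

$$\|x-y\|\le C\left(\sqrt{\theta_N(x)}+\sqrt{\theta_N(y)}\right).\tag{3}$$

*(c) For all $q_1,\dots,q_N$, the function $\theta_N$ has at most one zero.*

*Proof.* Assume (a). Let $\psi(a,b)=\min\{|a|,|b|\}$ if $ab>0$, and let $\psi(a,b)=0$ otherwise. This function is continuous, so

$$\gamma:=\min_{\|z\|=1}\max_{t,i}\psi(z_i,(M_tz)_i)>0.$$

The number $\min\{a,b\}-\min\{a',b'\}$ lies between $a-a'$ and $b-b'$. Its absolute value is therefore at least $\psi(a-a',b-b')$. Hence, for some $t$,

$$\gamma\|x-y\|\le\|\min\{x,M_tx+q_t\}-\min\{y,M_ty+q_t\}\|.$$

This gives (b) with $C=\sqrt N/\gamma$. Clearly (b) implies (c).

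If (a) fails, let $z\ne0$ be reversed by all $M_t$, and put $q_t=(M_tz)_+-M_tz_+$. Then $M_tz_\pm+q_t=(M_tz)_\pm$, so $z_+$ and $z_-$ are distinct zeros of $\theta_N$. □

*Remark 6.* For nonlinear functions, no bound in terms of $n$ exists. Cut $\mathbf R$ into $N$ closed intervals with disjoint nonempty interiors, and let $F(\cdot,t)$ be $N$ times the projection onto the $t$th interval. The average of these functions is $x$ plus a constant, so $F$ is a stochastic uniformly $P$-function in the sense of [4]. No scenario can be dropped, since all the others are constant on its interval. We therefore concentrate on matrices.

## 3. The Scenario Number in the Worst Case

We use Helly's theorem in the following form: if a family of compact convex sets in a $(k-1)$-dimensional affine space has empty intersection, then so does some subfamily of at most $k$ sets.

**Theorem 7.** *For every $n\ge1$, we have $h(n)\le n3^{n-1}$.*

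*Proof.* Let $\mathcal M$ be a $P$-family. Fix a nonzero sign vector $s$, and put $k=|J(s)|$ and $\Delta_s=\operatorname{conv}\{s_ie_i:i\in J(s)\}$. Consider the compact convex sets

$$\{x\in\Delta_s:s_i(Mx)_i\le0\},\qquad i\in J(s),\ M\in\mathcal M.$$

A common point would be reversed by all of $\mathcal M$, so there is none. By Helly's theorem, at most $k$ of the sets already have empty intersection. The corresponding matrices have no commonly reversed vector with sign vector $s$ or $-s$.

Taking the union over all pairs $\pm s$ gives a $P$-family of size at most $\sum_{k=1}^n\binom nk2^{k-1}k=n3^{n-1}$. □

This proof spends new scenarios on every sign vector, which looks wasteful. The next theorem shows that it loses at most a factor $O(\sqrt n)$.

**Theorem 8.** *Let $n\ge3$ and $0\le r\le n-2$. There is a finite $P$-family $\mathcal M\subseteq\mathbf R^{n\times n}$, consisting of $P_0$-matrices of rank at most one, such that*

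$$\kappa(\mathcal M)\ge(n+r)\binom{n-2}{r}2^{n-r-3}.\tag{4}$$

*Consequently, $h(n)\ge(1-o(1))\sqrt{n/\pi}\,3^{n-2}$ and $h(n)^{1/n}\to3$.*

*Proof.* Put

$$m=n-2,\quad L=m+1,\quad B=2^{m+1}L,\quad\delta=\frac1{4m},\quad\varepsilon=2^{-m-2},$$

so that $\varepsilon\le\delta/2\le1/8$. Write $x=(u,v,y)\in\mathbf R\times\mathbf R\times\mathbf R^m$, and consider the hyperplane

$$H=\Big\{x:v=Bu+\sum_{j=1}^m2^jy_j\Big\}=\{x:c^Tx=0\}.$$

No component of $c$ is zero.

*Step 1 (reduction to inequalities on $H$).* Call an inequality $x_i\,a^Tx\le0$ a *test*, and associate with it the matrix $e_i(a-(a_i/c_i)c)^T$. This matrix has zero diagonal and rank at most one, so it is a $P_0$-matrix. It reverses $x\in H$ exactly when $x$ satisfies the test. The matrix $cc^T$ is also a $P_0$-matrix. It reverses exactly the vectors of $H$, because $\sum_ix_i(cc^Tx)_i=(c^Tx)^2$.

We will give main tests and auxiliary tests with two properties:

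(i) No nonzero $x\in H$ satisfies all tests.

(ii) For each main test, some $x\in H$ violates that test and no other.

Let $\mathcal M$ consist of $cc^T$ and the matrices of all tests. By (i), it is a $P$-family. By (ii), the matrices of the main tests are distinct, and every $P$-family inside $\mathcal M$ contains all of them.

*Step 2 (the tests).* Let $V$ be the set of $p\in\{-L,0,1\}^m$ with exactly $r$ negative components. For $p\in V$ and $j\in J(p)$, define the linear forms

$$d_{p,j}(x)=\operatorname{sgn}(p_j)(y_j-p_ju),\qquad g_p(x)=2\sum_{l\in J(p)}d_{p,l}(x)-\sum_{l\notin J(p)}y_l.$$

The main tests belonging to $p$ are

$$u\,(g_p(x)+\varepsilon u)\le0,\tag{5}$$

$$\operatorname{sgn}(p_j)\,y_j\,(\delta g_p(x)-d_{p,j}(x))\le0,\qquad j\in J(p).\tag{6}$$

The average of $|J(p)|$ over $V$ is $(m+r)/2$. Hence there are $\binom mr2^{m-r}(1+(m+r)/2)$ main tests, which is the right-hand side of (4).

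Put $w_j=y_j+(L-1)u/2$ and $\sigma=\sum_jy_j$. The auxiliary tests, for all $j,l\in\{1,\dots,m\}$, are

$$u(y_j-u)\le0,\quad u(-y_j-Lu)\le0,\quad y_j(-y_j-(L-\varepsilon)u)\le0,\tag{7}$$

$$u(-\sigma-rLu)\le0,\quad u(\sigma+(rL-m)u)\le0,\tag{8}$$

$$v(v-2Bu)\le0,\quad y_j(\pm(1-\varepsilon)w_l-w_j)\le0.\tag{9}$$

When $u=1$, the tests (7) say that every $y_j$ lies in $[-L,-L+\varepsilon]\cup[0,1]$. If such a vector $y$ has $r'$ negative components, then $\sigma\in[-r'L,-r'L+m]$. These intervals are disjoint for different $r'$, because $L>m$. Thus, given $u=1$ and (7), the tests (8) hold exactly when $r'=r$.

*Step 3 (proof of (i)).* Suppose that a nonzero $x\in H$ satisfies all tests.

If $u=0$, then (9) gives $v=0$. Hence $y\ne0$ and $\sum_l2^ly_l=0$. Moreover $w=y$, so (9) gives $|y_j|\ge(1-\varepsilon)\|y\|_\infty$ whenever $y_j\ne0$. Taking the largest such $j$, we obtain

$$\Big|\sum_l2^ly_l\Big|\ge\big((1-\varepsilon)2^j-(2^j-2)\big)\|y\|_\infty=(2-\varepsilon2^j)\|y\|_\infty>0,$$

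which is a contradiction.

If $u\ne0$, we may assume $u=1$, since the tests are homogeneous of degree two. By Step 2, $y$ has the same sign vector as some $p\in V$. Then (6) gives $d_{p,j}(x)\ge\delta g_p(x)$ for all $j\in J(p)$, and hence

$$g_p(x)=2\sum_{j\in J(p)}d_{p,j}(x)\ge2\delta|J(p)|\,g_p(x).$$

Since $2\delta|J(p)|\le1/2$, this forces $g_p(x)\ge0$, contrary to (5).

*Step 4 (proof of (ii)).* Fix $p\in V$. Let $x^{p,0}\in H$ have $u=1$ and $y=p$. For $j\in J(p)$, let $x^{p,j}\in H$ have $u=1$ and $y=p-\varepsilon\operatorname{sgn}(p_j)e_j$.

These points satisfy (7) and (8) by Step 2. They have $0<v<2B$, because $|\sum_l2^ly_l|<B$. With $\rho=(L+1)/2\ge1$, they also satisfy $|w_l|\le\rho$ for all $l$, and

$$\operatorname{sgn}(y_l)\,w_l\ge\rho-\varepsilon\ge(1-\varepsilon)\rho\quad\text{whenever }y_l\ne0.$$

Hence they satisfy (9).

Consider next the main tests belonging to $p$. At $x^{p,0}$, the forms $g_p$ and $d_{p,l}$ all vanish, so only (5) fails. At $x^{p,j}$ with $j\in J(p)$, we have $g_p=-2\varepsilon$, $d_{p,j}=-\varepsilon$, and $d_{p,l}=0$ for $l\ne j$. Thus only the $j$th test in (6) fails.

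It remains to check the main tests belonging to $p'\in V\setminus\{p\}$. We claim that

$$g_{p'}(x^{p,0})\le-1.\tag{10}$$

Let $Q$ and $Q'$ be the sets of negative positions of $p$ and $p'$. If $Q=Q'$, then

$$g_{p'}(x^{p,0})=-2|J(p')\setminus J(p)|-|J(p)\setminus J(p')|\le-1.$$

Otherwise, let $b=|Q'\setminus Q|=|Q\setminus Q'|\ge1$. Every $d_{p',l}(x^{p,0})$ is nonpositive, and it is at most $-L$ for $l\in Q'\setminus Q$. Also $-\sum_{l\notin J(p')}p_l\le bL$. Therefore $g_{p'}(x^{p,0})\le-2bL+bL\le-1$, which proves (10).

Now let $x$ be any of the points $x^{p,0}$, $x^{p,j}$. From (10) and $y\in[-L,1]^m$, we get

$$-2m(L+1)\le g_{p'}(x)\le-1+2\varepsilon\le-\tfrac12.$$

So (5) holds for $p'$. For the test (6) belonging to $p'$ with index $l\in J(p')$, there are three cases.

- If $y_l=0$, the test is trivial.
- If $p'_ly_l>0$, then $d_{p',l}(x)\ge-\varepsilon$, so $\delta g_{p'}(x)-d_{p',l}(x)\le-\delta/2+\varepsilon\le0$.
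- If $p'_ly_l<0$, then $d_{p',l}(x)\le-(L+1)+\varepsilon$, so $\delta g_{p'}(x)-d_{p',l}(x)\ge(L+1)/2-\varepsilon>0$.

The test holds in each case. This proves (ii), and hence (4).

Finally, take $r=\lfloor m/3\rfloor$. Stirling's formula gives $\binom mr2^{m-r}\sim3^{m+1}/(2\sqrt{\pi m})$, while $1+(m+r)/2\sim2m/3$. This yields the asymptotic lower bound, and Theorem 7 then gives $h(n)^{1/n}\to3$. □

For example, $n=20$ and $r=6$ give a stochastic $P$-matrix for which every sample of at most $9.8\times10^8$ scenarios fails Proposition 5(b).

A random matrix whose mean is a $P$-matrix is a stochastic $P$-matrix [4, Theorem 8]. Our lower bound shows that the converse fails even if the scenarios may be reweighted separately in each row.

**Corollary 9.** *For every $n\ge5$, there is a finite $P$-family $\mathcal M\subseteq\mathbf R^{n\times n}$ with the following property. If, for each $i$, the $i$th row of $A$ is a nonnegative combination of $i$th rows of members of $\mathcal M$, then $A$ is not a $P$-matrix.*

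*Proof.* Take $r=1$ in Theorem 8, so that $\kappa(\mathcal M)\ge(n+1)(n-2)2^{n-4}>n^2$. By Carathéodory's theorem for cones, each row of $A$ can be formed from at most $n$ members of $\mathcal M$. These at most $n^2$ members reverse a common nonzero vector, and $A$ reverses it too. □

## 4. $Z$-Matrix and Positive Semidefinite Scenarios

By Theorem 8, requiring every scenario to be a $P_0$-matrix does not lower the exponential rate. Two other standard assumptions do. A $Z$-matrix has nonpositive off-diagonal entries. A positive semidefinite matrix satisfies $x^TMx\ge0$ for all $x$ and need not be symmetric.

**Proposition 10.** *The largest scenario number of a $P$-family of $n\times n$ $Z$-matrices is $n$.*

*Proof.* The family $\{e_ie_i^T\}$ has scenario number $n$. For the upper bound, apply the proof of Theorem 7 with $s=\mathbf 1$. It gives at most $n$ matrices such that, for each $x\ne0$, one of them satisfies $(M|x|)_i>0$ for some $i$. For a $Z$-matrix, this forces $x_i\ne0$, and then $x_i(Mx)_i\ge|x_i|(M|x|)_i>0$. □

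The next proof refines the usual dimension count for common zeros of polynomials; see, for example, [12].

**Theorem 11.** *The largest scenario number of a $P$-family of $n\times n$ positive semidefinite matrices is $\binom n2+1$.*

*Proof.* For $i<j$, the matrix $e_ie_j^T-e_je_i^T$ reverses $x$ exactly when $x_ix_j=0$. The matrix $\mathbf 1\mathbf 1^T$ reverses $x$ exactly when $\mathbf 1^Tx=0$. These $\binom n2+1$ matrices form a $P$-family. The vectors $e_i-e_j$ and $e_1$ show that none can be removed.

For the upper bound, Theorem 7 allows us to consider an inclusion-minimal $P$-family $\{M_1,\dots,M_N\}$. Choose $x^t\ne0$ reversed by every member except $M_t$. If a positive semidefinite matrix $M$ reverses $x$, then

$$x_i(Mx)_i=0\ \text{ for all }i,\qquad(M+M^T)x=0.\tag{11}$$

Let $D$ be the set of $t$ for which $x^t$ lies in the span of the other chosen vectors. Put $W=\operatorname{span}\{x^t:t\in D\}$ and $d=\dim W$. The vectors $x^t$ with $t\notin D$ are linearly independent modulo $W$, so $N-|D|\le n-d$.

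For every $t$, we have $W\subseteq\operatorname{span}\{x^l:l\ne t\}$. By (11), $M_t+M_t^T$ vanishes on $W$. If $d=n$, then all $M_t$ are skew-symmetric and reverse $e_1$, which is impossible. Hence $d\le n-1$.

For $t\in D$, choose $i$ such that the quadratic form $x_i(M_tx)_i$ is positive at $x^t$. By (11), it vanishes at all other chosen vectors. These forms are therefore linearly independent on $W$, so $|D|\le d(d+1)/2$. Consequently,

$$N\le n+\frac{d(d-1)}2\le n+\frac{(n-1)(n-2)}2=\binom n2+1.\qquad\square$$

## 5. Monte Carlo Sampling

Let $M_1,M_2,\dots$ be independent copies of a random $n\times n$ matrix. Let $T_n$ be the first $N$ for which $\{M_1,\dots,M_N\}$ is a $P$-family. For fixed $N$, call a pair $\pm s$ of nonzero sign vectors an *obstruction* if $M_1,\dots,M_N$ all reverse some vector with sign vector $s$. Its *size* is $|J(s)|$. If $Z$ is the number of obstructions, then $T_n\le N$ exactly when $Z=0$.

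By Schläfli's formula, $r$ hyperplanes through the origin of $\mathbf R^k$ in general position determine $2R(r,k)$ open cells, where

$$R(r,k)=\sum_{j=0}^{k-1}\binom{r-1}j.$$

We combine this with Wendel's sign symmetry argument [13].

**Proposition 12.** *Suppose that $M_1$ has a density and that its distribution is unchanged when any row is multiplied by $-1$. Then the expected number of obstructions of size $k$ is*

$$\mu_k=\binom nk2^{-kN}R(k(N+1),k)\le\frac{(en(N+1)2^{-N})^k}{(N+1)\,k!}.\tag{12}$$

*In particular, $\mathscr P\{T_n>N\}\le\big(\exp(en(N+1)2^{-N})-1\big)/(N+1)$.*

*Proof.* Fix an index set $I$ with $|I|=k$. In $\mathbf R^I$, consider the $k$ coordinate hyperplanes and the $kN$ hyperplanes $(M_tx)_i=0$, where $i\in I$ and $t\le N$. Almost surely they are in general position.

Suppose that a vector with support $I$ is reversed by the sample. The random hyperplanes containing it have linearly independent normals, so a small perturbation makes all $x_i(M_tx)_i$, $i\in I$, negative. Within one open orthant, these strict inequalities define at most one cell. Hence obstructions with support $I$ correspond bijectively to antipodal pairs of reversed cells.

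Multiply the rows by independent uniform signs. This preserves both the distribution and the arrangement, and each cell becomes reversed with probability $2^{-kN}$. The formula for $\mu_k$ follows. The inequality follows from

$$R(k(N+1),k)\le(N+1)^{k-1}\Big(1+\frac1{N+1}\Big)^{k(N+1)}\le e^k(N+1)^{k-1}.$$

Summing over $k$ and using Markov's inequality completes the proof. □

Since $\mu_1=n2^{-N}$, obstructions of size one disappear soon after $\log_2n$ samples. In the Gaussian case, larger obstructions survive longer and determine the threshold. Put

$$\tau_n=\log_2\frac{en\log_2n}{\ln\ln n}.$$

**Theorem 13.** *Suppose that the entries of $M_1$ are independent standard Gaussian variables. Let $n\to\infty$ with $N-\tau_n$ bounded, and put $\lambda=enN2^{-N}$. Then*

$$\mathscr P\{T_n\le N\}=e^{-\mu}+o(1),\qquad\mu:=\frac{e^\lambda}{N\sqrt{2\pi\lambda}}.\tag{13}$$

*Consequently, for every fixed $\varepsilon>0$,*

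$$\mathscr P\{\tau_n-\varepsilon<T_n<\tau_n+1+\varepsilon\}\to1.\tag{14}$$

*Proof.* We have

$$N\sim\log_2n,\qquad\lambda\sim2^{\tau_n-N}\ln N.\tag{15}$$

In particular, $n2^{-N}\le1$ for large $n$. Put $K=\lceil\ln^2N\rceil$ and $\delta=N^{-1/2}$.

*Step 1 (the mean).* Uniformly for $1\le k\le K$,

$$\binom nk\sim\frac{n^k}{k!},\qquad R(k(N+1),k)\sim R(kN,k)\sim\frac{(kN)^{k-1}}{(k-1)!}.\tag{16}$$

Indeed, in the sums defining $R$, each term is at most $1/(N-1)$ times the next, and the last term has the stated form with relative error $O(K/N)$. Hence

$$\mu_k\sim\frac1N\,\frac{\lambda^k}{k!}\,a_k,\qquad a_k:=\frac{k^ke^{-k}}{k!}.$$

Here $a_k\le1$, and $a_k\sim(2\pi k)^{-1/2}$ as $k\to\infty$. By Chebyshev's inequality, a Poisson variable of mean $\lambda$ differs from $\lambda$ by more than $\lambda^{4/5}$ with probability at most $\lambda^{-3/5}=o(\lambda^{-1/2})$. Therefore $\sum_{k\le K}\mu_k\sim\mu$. Also, (12) and $K/\lambda\to\infty$ give

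$$\sum_{k>K}\mu_k\le\sum_{k>K}\frac{(2\lambda)^k}{k!}\to0.$$

Thus $\mathbf EZ=(1+o(1))\mu+o(1)$.

*Step 2 (balanced obstructions).* Call a unit vector *balanced* if all its nonzero components have absolute value at least $\delta$. For a pair $\alpha=\pm s$ with $1\le|J(s)|\le K$, let $X_\alpha$ indicate that the sample reverses a balanced vector with sign vector $s$. Put $W=\sum_\alpha X_\alpha\le Z$. We claim that

$$\mathbf EW\sim\mu.\tag{17}$$

Fix $I$ with $|I|=k\le K$. A uniform unit vector of $\mathbf R^I$ can be written as $\xi/\|\xi\|$ with $\xi$ standard Gaussian. It fails to be balanced with probability at most

$$\mathscr P\{\|\xi\|>K\}+\mathscr P\{\min_i|\xi_i|<\delta K\}\le\frac1K+\delta K^2=o(1).$$

Consider only the $kN$ random hyperplanes in $\mathbf R^I$. Choose one of their $2R(kN,k)$ cells uniformly, and then a uniform unit vector in that cell. By rotation invariance, this vector is uniform on the sphere. So the expected number of cells containing a balanced vector with support $I$ is at least $(1-o(1))2R(kN,k)$.

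Adding the coordinate hyperplanes cannot decrease this number. The sign argument of Proposition 12 now shows that $I$ contributes at least $(1-o(1))2^{-kN}R(kN,k)$ to $\mathbf EW$. On the other hand, $\mathbf EW\le\sum_{k\le K}\mu_k$. With (16) and Step 1, this proves (17).

*Step 3 (overlapping obstructions).* Let $\alpha=\pm s$ and $\beta=\pm s'$ be distinct pairs whose supports $I$ and $I'$ intersect, and put $U=I\cup I'$. We show that, uniformly,

$$\mathbf E[X_\alpha X_\beta]\le2^{-N|U|}\exp\big(O(K\ln N)-\sqrt N/4\big).\tag{18}$$

Put $\eta=N^{-2}$. In the set of balanced vectors with sign vector $s$, choose an $\eta$-net of size at most $(3/\eta)^K$, and do the same for $s'$. Let $g_{t,i}$ be row $i$ of $M_t$, restricted to the columns in $U$. If $X_\alpha X_\beta=1$, then some net points $y,y'$ satisfy, for all $t\le N$,

$$s_i\,g_{t,i}^Ty\le\eta\|g_{t,i}\|\quad(i\in I),\qquad s'_i\,g_{t,i}^Ty'\le\eta\|g_{t,i}\|\quad(i\in I').\tag{19}$$

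Fix $y$ and $y'$. For a standard Gaussian vector $g\in\mathbf R^U$ and large $N$,

$$\mathscr P\{|g^Ty|\le\eta\|g\|\}\le\mathscr P\Big\{\|g\|>\frac N2\Big\}+\mathscr P\Big\{|g^Ty|\le\frac1{2N}\Big\}\le\frac{8K}{N^2}+\frac1{N\sqrt{2\pi}}\le\frac1N,$$

and likewise for $y'$. Hence a row indexed by only one of $I,I'$ satisfies its condition in (19) with probability at most $1/2+1/N$.

For $i\in I\cap I'$, the balanced vectors $s_iy$ and $s_i'y'$ have different sign vectors, because $s\ne\pm s'$. Their distance, and hence their angle $\varphi$, is at least $\delta$. Such a row therefore satisfies both its conditions with probability at most

$$\frac12-\frac{\varphi}{2\pi}+\frac2N\le\frac12\Big(1-\frac\delta4\Big)$$

for large $N$. The rows are independent, so (19) has probability at most

$$2^{-N|U|}(1+2/N)^{2KN}(1-\delta/4)^N.$$

A union bound over the two nets proves (18).

*Step 4 (Poisson approximation).* We use the following result of Arratia et al. [14]. Suppose that each indicator $X_\alpha$ in a finite collection is independent of the family $\{X_\beta:\beta\notin B_\alpha\}$, where $\alpha\in B_\alpha$. Then their sum $W$ satisfies $|\mathscr P\{W=0\}-e^{-\mathbf EW}|\le b_1+b_2$, where

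$$b_1=\sum_\alpha\sum_{\beta\in B_\alpha}\mathbf EX_\alpha\,\mathbf EX_\beta,\qquad b_2=\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbf E[X_\alpha X_\beta].$$

Our $X_\alpha$ depends only on the rows indexed by the support of $\alpha$. We may thus let $B_\alpha$ consist of the pairs whose support meets that of $\alpha$. Symmetry of the coordinates, (15), and (17) give

$$b_1\le\frac{K^2}n(\mathbf EW)^2\le\frac{N^{O(1)}}n\to0.$$

At most $(9n)^r$ ordered pairs $(\alpha,\beta)$ have $|U|=r$, and $r\le2K$. Since $n2^{-N}\le1$, inequality (18) gives

$$b_2\le\exp\big(O(\ln^3N)-\sqrt N/4\big)\to0.$$

Together with (17), this shows that $\mathscr P\{W=0\}=e^{-\mu}+o(1)$.

Along any subsequence on which $\mu$ is bounded, Step 1 and (17) give $\mathbf E(Z-W)\to0$. Along any subsequence on which $\mu\to\infty$, we have $\mathscr P\{Z=0\}\le\mathscr P\{W=0\}\to0$. This proves (13).

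Finally, (15) shows that $\mu\to\infty$ for $N=\lfloor\tau_n-\varepsilon\rfloor$ and that $\mu\to0$ for $N=\lceil\tau_n+\varepsilon\rceil$. This proves (14). □

## 6. Conclusions

The stochastic $P$-property belongs to the scenarios jointly, and it can be spread over exponentially many of them. In the worst case, the number needed satisfies

$$(1-o(1))\sqrt{n/\pi}\;3^{n-2}\le h(n)\le n3^{n-1},$$

and the lower bound holds with $P_0$-matrix scenarios. The worst case drops to exactly $n$ for $Z$-matrices and to exactly $\binom n2+1$ for positive semidefinite matrices. For standard Gaussian scenarios, the required sample size is logarithmic and is asymptotically determined to within two consecutive integers. By Proposition 5, the same numbers govern when the sampled ERM model satisfies the error bound (3) for all right-hand sides. We have not determined the polynomial factor in $h(n)$, for which a gap of order $\sqrt n$ remains.

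## References

[1] X. Chen and M. Fukushima, "Expected residual minimization method for stochastic linear complementarity problems," *Mathematics of Operations Research*, vol. 30, pp. 1022–1038, 2005.

[2] H. Fang, X. Chen, and M. Fukushima, "Stochastic $R_0$ matrix linear complementarity problems," *SIAM Journal on Optimization*, vol. 18, pp. 482–506, 2007.

[3] X. L. Li, H. W. Liu, and Y. K. Huang, "Stochastic $P$ matrix and $P_0$ matrix linear complementarity problem," *Journal of Systems Science and Mathematical Sciences*, vol. 31, pp. 123–128, 2011.

[4] M.-J. Luo and Y. Lu, "Properties of expected residual minimization model for a class of stochastic complementarity problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 497586, 2013.

[5] M. Hladík, "Stability of the linear complementarity problem properties under interval uncertainty," arXiv:1908.07925, 2019.

[6] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, pp. 25–46, 2005.

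[7] N. Amenta, "A short proof of an interesting Helly-type theorem," *Discrete & Computational Geometry*, vol. 15, pp. 423–427, 1996.

[8] J.-P. Doignon, "Convexity in cristallographical lattices," *Journal of Geometry*, vol. 3, pp. 71–85, 1973.

[9] A. J. Hoffman, "Binding constraints and Helly numbers," *Annals of the New York Academy of Sciences*, vol. 319, pp. 284–288, 1979.

[10] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, Mass, USA, 1992.

[11] R. Mathias and J.-S. Pang, "Error bounds for the linear complementarity problem with a $P$-matrix," *Linear Algebra and Its Applications*, vol. 132, pp. 123–136, 1990.

[12] J. A. De Loera, S. Petrović, and D. Stasi, "Random sampling in computational algebra: Helly numbers and violator spaces," arXiv:1503.08804, 2015.

[13] J. G. Wendel, "A problem in geometric probability," *Mathematica Scandinavica*, vol. 11, pp. 109–111, 1962.

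[14] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: the Chen–Stein method," *The Annals of Probability*, vol. 17, pp. 9–25, 1989.
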